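# How Deep Must a Conceptor Formula Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conceptors obey many laws of Boolean logic, but not distributivity, and Jaeger asked whether conceptor expressions have normal forms. I show that there is no normal form of bounded depth. For every $d$, an explicit formula in four variables stays at distance $\Omega(d^{-2})$ from all formulas of depth $d$. This holds in every dimension, even if the competing formulas have unlimited size and use negation, aperture adaptation, scalar constants and convex blending. I then determine the depth that approximation requires. For blend-free formulas of size $s\ge1/\varepsilon$, on conceptors whose singular values stay a fixed distance (at most $1/3$) away from $0$ and $1$, the worst-case depth needed for a small error $\varepsilon$ is
$$\Theta\!\left(\frac{\log s}{\sqrt{\varepsilon}\,\log(1/\varepsilon)}\right).$$
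Finally, Boolean operations and aperture adaptation cannot approximate blending arbitrarily well.

**Notes on the structure of this report.** Section 1 is an informal account. Section 2 discusses earlier work and fixes notation. Section 3 contains the definitions, the example and the results. Section 4 contains the proofs.

## 1 Overview

**Scientific context.** A conceptor is a matrix describing the region of state space which a neural network visits under some input [1]. Conceptors can be combined by AND, OR and NOT, adjusted in aperture, and blended. In classical logic every nested combination can be flattened into an OR of ANDs. The closing section of [1] asks whether conceptor expressions have normal forms, and whether blending can be expressed through the other operations.

**Summary of contribution.** I give a formula that cannot be flattened, and a procedure that flattens every blend-free formula as far as this example permits, up to a constant factor. The lower bound needs only scalar inputs between $1/3$ and $2/3$. The procedure works in all dimensions at once, provided that the singular values of the inputs stay away from $0$ and $1$.

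**Why depth is needed.** A formula defines a random path from its root to a leaf. Its behavior is governed by two martingales along this path. One moves only at AND gates and the other only at OR gates. In the example, the pair circles a square of side about $\sqrt\varepsilon$ and leaves it only rarely. Every good approximation must produce nearly the same exit points. Two potential functions show that this takes about $1/\sqrt\varepsilon$ steps. Substituting the example into itself makes these costs add up.

**How depth can be saved.** The random path can be read as a conversation between an AND player and an OR player. A long stretch in which little happens can be replaced by four messages, if the AND player first names a random candidate for her next move. This reveals some extra information, but the resulting error has mean zero and enters only at second order.

## 2 Introduction

### 2.1 Motivation

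Jaeger [1] proved that associativity, commutativity and de Morgan's rules hold for conceptors, and noted that distributivity fails. Mossakowski, Diaconescu and Glauer [2] developed the formalism as a fuzzy logic. The Boolean operations are now also used for steering language models [3]. I know of no earlier bounds on the depth of conceptor formulas.

Classical results might suggest that little depth is needed. Conceptor AND and OR correspond to parallel and series connection of electrical networks [4]. Foster's theorem [5] therefore yields a depth-two normal form for formulas in one variable without blends or constants. Boolean and arithmetic formulas of size $s$ can be rebalanced to depth $O(\log s)$ [6, 7]. In contrast, the four-variable example below has size $s$, and every equivalent formula has depth $\Omega(s/\log s)$.

The closest quantitative precedent comes from information complexity. Braverman, Garg, Pankratov and Weinstein [8] showed that restricting protocols for the two-bit AND function to $r$ rounds costs $\Theta(r^{-2})$ extra information. Their loss is cubic in the step length, as is mine. For general functions with a truth table of size $n$, Braverman and Schneider [9] showed that $(n/\varepsilon)^{O(n)}$ rounds suffice. These results concern protocols that must compute a prescribed output. Here only the values of a formula are prescribed, and the constraint on its inner structure has to be derived. Moreover, the exponent $1/2$ is attained here for all blend-free formulas, with a matching dependence on size.

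Several tools are borrowed. Bimartingales are due to Aumann and Hart [10]. The four-point configuration behind the example is a thin version of the one known as Tartar's square [10, 11]. The variational description of nested means is standard for laminates [12], and the $L^q$ argument in Proposition 1 is that of Meyers [13]. Recent work separates laminates of all depths from general composites [14], whereas I compare finite depths with each other.

### 2.2 Mathematical Preliminaries

A prime denotes transposition, $\le$ between matrices is the Löwner ordering, and $\|\cdot\|$ is the spectral norm. An $N\times N$ conceptor $C$ with $0<C<I$ has the *odds* $R_C=C(I-C)^{-1}$. In these coordinates the operations of [1] read
$$R_{C\vee B}=R_C+R_B,\qquad R_{C\wedge B}=(R_C^{-1}+R_B^{-1})^{-1},\qquad R_{\neg C}=R_C^{-1},\qquad R_{\varphi(C,\gamma)}=\gamma^2R_C .$$
A *blend* is a convex combination $\sum_i b_iC_i$. For $\kappa>1$, I call $C$ *$\kappa$-soft* if $R_C$ lies in
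$$\mathcal I_\kappa=\{A:\kappa^{-1}I\le A\le\kappa I\}.$$
Thus $2$-soft means that all singular values lie in $[1/3,2/3]$.

The letter $K$ denotes positive constants which may change from line to line. They depend at most on $\kappa$, and they are absolute in the lower bounds.

Besides Doob's maximal inequality I use one result on martingales.

**Theorem (Burkholder [15]).** *Let $q\ge2$. Multiplying the increments of a Hilbert space valued martingale, including its initial value, by predictable numbers in $[-1,1]$ increases its $L^q$ norm by a factor of at most $q-1$.*

## 3 Theory and Demonstrations

### 3.1 Formulas and Their Depth

**Definition 1.** A *formula* is a finite tree whose leaves are variables or constants $cI$ with $0<c<1$. Its *gates* are $\vee$, $\wedge$ and blends, each with any number of arguments. Negations and aperture adaptations with $0<\gamma<\infty$ may be inserted anywhere. The *size* is the number of leaves. The *depth* is the largest number of gates on a path from the root. A formula without blends is *Boolean*.

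On soft inputs, apertures $0$ and $\infty$ only produce the constants $0$ and $I$. These are limits of admitted constants, so the lower bounds cover them too.

**Definition 2.** A formula $g$ is a *$(\kappa,\varepsilon)$-approximation* of $f$ if the conceptors computed by $f$ and $g$ differ by at most $\varepsilon$ in norm, for all $N$ and all $\kappa$-soft inputs.

### 3.2 Formulas as Random Paths

In a *mean tree*, every gate has positive weights $p_i$ with sum $1$. An OR gate computes $\sum p_iA_i$, and an AND gate computes $(\sum p_iA_i^{-1})^{-1}$. If all leaf values lie in $\mathcal I_\kappa$, so do all gate values.

In odds coordinates, every Boolean formula is a positive multiple of a mean tree of the same depth, with leaves of the form $R_C$, $R_C^{-1}$ or $I$. To see this, push negations to the leaves and pull scalar factors to the root. Conversely, every such multiple is a Boolean formula, because weights can be realized by apertures.

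Walk down from the root, choosing each child with its weight. Let $E_k$ be the conditional expectation given the first $k$ steps. For a function $V$ of the final leaf, let $PV$ be the sum of the increments $E_{k+1}V-E_kV$ made at AND gates, and $QV$ the sum of those made at OR gates. Then $P$ and $Q$ are orthogonal projections, and $V=EV+PV+QV$ is an orthogonal decomposition.

**Proposition 1.** *Let $f(a)$ be the value of a mean tree whose leaves carry values $a\in\mathcal I_\kappa$.*

1. *For every $\xi\in\mathbb R^N$,*
$$\xi'f(a)\xi=\min_{X=\xi+PX}E[X'aX],\qquad \xi'f(a)^{-1}\xi=\min_{Y=\xi+QY}E[Y'a^{-1}Y].$$
2. *There is $\nu=\nu(\kappa)>0$ with the following property. If the values on a set $U$ of leaves are changed within $\mathcal I_\kappa$, each by at most $\delta$ in norm, then $f(a)$ changes by at most $K\delta\Pr(U)^\nu$.*

The proof is in Section 4.1.

### 3.3 Example: A Formula That Cannot Be Flattened

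Fix a small $h>0$ and an integer $n$, and put $\theta=2h/(1+h)$. Take four variables with odds $a_1,\dots,a_4$, with indices read modulo $4$. Define $T_i^0=a_i$ and
$$T_i^{j+1}=\begin{cases}\big(\theta a_i^{-1}+(1-\theta)(T_{i+1}^j)^{-1}\big)^{-1}& i\text{ odd},\\[2pt] \theta a_i+(1-\theta)T_{i+1}^j& i\text{ even}.\end{cases}$$
Let $F$ be the harmonic mean, with equal weights, of $(T_1^n+T_4^n)/2$ and $(T_2^n+T_3^n)/2$. This is a mean tree with $4n+4$ leaves.

Put $F_1=F$. Obtain $F_L$ by substituting for the four variables of $F$ four copies of $F_{L-1}$ on disjoint sets of variables. The variables of $F_L$ are indexed by the words in $\{1,2,3,4\}^L$, where the first letter belongs to the outermost copy of $F$.

**Proposition 2.** *For every sufficiently small $\varepsilon$ one can choose $h=\Theta(\sqrt\varepsilon)$ and $n=O(\varepsilon^{-1/2}\log(1/\varepsilon))$ such that the following holds for all $L\ge1$. Every formula which is within $\varepsilon$ of $F_L$ on all scalar conceptors in $[1/3,2/3]$ has depth at least*
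$$\frac{L}{K\sqrt\varepsilon}.$$

The proof is in Section 4.2. The bound holds in every dimension, because inputs may be multiples of $I$. It also applies to the random feature conceptors of [1], on which the operations act componentwise.

With $L=1$ we obtain, for every $d$, a four-variable formula at distance $\Omega(d^{-2})$ from all formulas of depth $d$. Hence there is no normal form of bounded depth, even if limits of such forms are admitted.

### 3.4 Flattening Boolean Formulas

**Proposition 3.** *Let $\kappa>1$, $s\ge2$ and $0<\varepsilon\le1/2$. Every Boolean formula of size at most $s$ has a Boolean $(\kappa,\varepsilon)$-approximation of depth at most*
$$K\,\frac{\log s}{\sqrt\varepsilon\,\log(1/\varepsilon)} .$$

The algorithm and its proof are in Section 4.3. No bound on the size of the approximation is claimed.

For small $\varepsilon$, the formula $F_L$ has size $(4n+4)^L\le\varepsilon^{-L}$. Taking $L=\lfloor\log s/\log(1/\varepsilon)\rfloor$ in Proposition 2 therefore shows that the two bounds match.

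**Proposition 4.** *Fix $\kappa\ge2$. For sufficiently small $\varepsilon$ and all $s\ge1/\varepsilon$, the least depth at which every Boolean formula of size at most $s$ has a $(\kappa,\varepsilon)$-approximation is*
$$\Theta\!\left(\frac{\log s}{\sqrt\varepsilon\,\log(1/\varepsilon)}\right).$$
*This is true whether or not the approximations may use blends.*

### 3.5 Blending Is Not a Boolean Operation

**Proposition 5.** *There is $\varepsilon_0>0$ such that no Boolean formula, of any depth, is within $\varepsilon_0$ of $(c_1+c_2)/2$ for all scalar conceptors $c_1,c_2\in[1/3,2/3]$.*

The proof is in Section 4.4. Thus blending adds expressive power, but by Proposition 4 it does not change the order of the worst-case depth for Boolean targets.

### 3.6 Final Summary and Outlook

Conceptor logic has no normal form of bounded depth, and Proposition 4 quantifies what can be achieved instead. Three questions are not settled here:

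- Does the upper bound extend to target formulas that contain blends?
- How does the optimal depth grow as singular values approach $0$ and $1$?
- Can the size $s$ in the upper bound be replaced by a function of the number of variables, keeping the exponent $1/2$?

## 4 Proofs and Algorithms

### 4.1 Proof of Proposition 1 (Section 3.2)

*Claim 1.* Let $H=(\sum p_iA_i^{-1})^{-1}$ and $\sum p_ix_i=\xi$. Expanding the right side shows that
$$\sum p_i\,x_i'A_ix_i=\xi'H\xi+\sum p_i\,(x_i-A_i^{-1}H\xi)'A_i(x_i-A_i^{-1}H\xi).$$
So an AND gate minimizes over all splittings of $\xi$ with mean $\xi$. An OR gate passes $\xi$ unchanged to its children. Induction gives the first identity. Inversion exchanges the gate types and gives the second.

*Claim 2.* Let $|\xi|=1$. The minimizer $X$ satisfies $P(aX)=0$, that is,
$$X=\xi+P\big((I-a/\kappa)X\big),\qquad\text{where }\|I-a/\kappa\|\le1-\kappa^{-2}.$$
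Take $q=2+\kappa^{-2}$. Burkholder's theorem gives $\|X\|_{L^q}\le1+(1-\kappa^{-4})\|X\|_{L^q}$, so $\|X\|_{L^q}\le\kappa^4$. By Hölder's inequality, $E[|X|^21_U]\le K\Pr(U)^\nu$ with $\nu=1-2/q$.

Using $X$ as a trial field for the changed values $\tilde a$ gives $\xi'f(\tilde a)\xi\le\xi'f(a)\xi+K\delta\Pr(U)^\nu$. Exchanging $a$ and $\tilde a$ completes the proof. ∎

### 4.2 Proof of Proposition 2 (Section 3.3)

Put $h^2=K_0\varepsilon$, where $K_0\ge1$ is an absolute constant fixed in Step 7. No constant $K$ below depends on $K_0$. Let $g$ be a formula of depth $d$ within $\varepsilon$ of $F_L$. All inputs are scalar odds in $[1/2,2]$.

**Step 1: a random path for a general formula.** Push the negations in $g$ to the leaves. This is possible because negation commutes with blending. For each node, let $G$ denote its odds divided by its odds at the *base input*, where all variables have odds $1$. Apertures do not affect $G$. At the root,
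$$G=F_L+O(\varepsilon),\qquad 1/G=1/F_L+O(\varepsilon).\tag{1}$$

In these normalized values, OR and AND gates are arithmetic and harmonic means with fixed weights $p_i$. For them put $p_0=0$.

For a blend, let $c_i$ and $c=\sum b_ic_i$ be the conceptor values at the base input. Put
$$p_i=\frac{b_ic_i(1-c_i)}{c(1-c)}\quad(i\ge1),\qquad p_0=1-\sum_{i\ge1}p_i=\frac{\sum b_i(c_i-c)^2}{c(1-c)} .$$
Give the blend an extra *dummy* leaf with weight $p_0$ and value $G_0=1$.

AND gates and blends with $c\ge1/2$ will be called *AND-like*. All other gates are *OR-like*.

**Lemma 1.** *All values $G$ lie in $[1/2,2]$. At every gate, $\Gamma:=\sum_{i\ge0}p_iG_i-G\ge0$. At an AND-like gate,*
$$\sum_{i\ge0}p_i(G_i-G)^2\le16\Gamma+9p_0 .$$
*The same statements hold for the reciprocals $1/G$, with OR-like in place of AND-like.*

*Proof of Lemma.* Assume inductively that all $G_i\in[1/2,2]$. An OR gate has $\Gamma=0$. An AND gate has $\Gamma=\sum p_i(G_i-G)^2/G_i$, which gives both inequalities.

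For a blend put
$$q_i=\frac{b_i(1-c_i)}{1-c},\qquad r_i=1+c_i(G_i-1),\qquad r=1+c(G-1).$$
Then $\sum q_i=1$ and $p_i=q_ic_i/c$. The negation of the $i$th argument has conceptor value $(1-c_i)/r_i$, so the blend satisfies $1/r=\sum q_i/r_i$. Hence
$$c\,\Gamma=\sum q_ir_i-r=\sum q_i(r_i-r)^2/r_i\ge0 .$$
Now $c(G_i-G)=(r_i-r)-(c_i-c)(G_i-1)$. Also $r_i\le2$, $|G_i-1|\le1$ and $\sum q_i(c_i-c)^2\le cp_0$. Therefore
$$c^2\sum q_i(G_i-G)^2\le4c\,\Gamma+2cp_0 .$$
If $c\ge1/2$, then $p_i\le q_i/c$ gives $\sum_{i\ge1}p_i(G_i-G)^2\le16\Gamma+8p_0$. The dummy leaf adds at most $p_0$.

Negating a gate and its arguments keeps the weights. It replaces $G$ by $1/G$ and $c$ by $1-c$, and exchanges AND with OR. This proves the reciprocal statements. Finally, $G\le\sum p_iG_i\le2$ and $1/G\le\sum p_i/G_i\le2$, which completes the induction. ∎

Use the weights $p_i$ to define a random path, which rests at its leaf until time $d$. Define $P$ and $Q$ by the AND-like and OR-like steps.

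Call a leaf *good* if it is an unnegated variable, and let $\beta$ be the probability of the other leaves. When all variables equal $2$, those other leaves have value at most $1$. Lemma 1 then bounds the root value by $2-\beta$, while $F_L=2$. So (1) gives
$$\beta\le K\varepsilon .\tag{2}$$
Let $\tau\in\{1,2,3,4\}^L$ be the index of the variable at the final leaf. At leaves that are not good, put $\tau=1\cdots1$.

**Step 2: test inputs.**

**Lemma 2.** *Let $x,y$ be functions from the variable indices to $[-1,1]$.*

1. *If $|F_L(1\pm y/2)-1|\le\varepsilon$ for both signs, then $E\,(y(\tau)-Qy(\tau))^2\le K\varepsilon$.*
2. *If $|1/F_L(1/(1\pm x/2))-1|\le\varepsilon$ for both signs, then $E\,(x(\tau)-Px(\tau))^2\le K\varepsilon$.*

*Proof of Lemma.* For either input $1\pm y/2$, let $G(k)$ be the value at step $k$ of the path, and $\Gamma_k$ the gap from Lemma 1. Then
$$G(d)=G(0)+M+A,\qquad A=\sum_k\Gamma_k\ge0,$$
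where $M$ is a sum of martingale increments. We have $G(0)=1+O(\varepsilon)$ by (1), and $EG(d)=1\pm Ey(\tau)/2+O(\varepsilon)$ by (2). Adding the expectations for the two signs shows that $EA\le K\varepsilon$ for each sign. It follows that $|Ey(\tau)|\le K\varepsilon$.

Fix the plus sign. Since $E_k\sum_{j\ge k}\Gamma_j=E_kG(d)-G(k)\le3/2$, we have
$$EA^2\le2E\sum_k\Gamma_k\,E_k\sum_{j\ge k}\Gamma_j\le3EA.$$
The expected sum of the weights $p_0$ along the path is at most $\beta$. So Lemma 1 gives $E(PM)^2\le16EA+9\beta$. Hence $E(PG(d))^2\le K\varepsilon$.

At good leaves $G(d)=1+y(\tau)/2$, so (2) gives $E(Py(\tau))^2\le K\varepsilon$. Together with the bound on $Ey(\tau)$, this proves the first claim. The same argument applied to reciprocals proves the second. ∎

Consider the following points $z_i=(x_i,y_i)$ and corners $o_i$:
$$z_1=(1,h),\quad z_2=(-h,1),\quad z_3=(-1,-h),\quad z_4=(h,-1),$$
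$$o_1=(h,h),\quad o_2=(-h,h),\quad o_3=(-h,-h),\quad o_4=(h,-h).$$
They satisfy $o_i=\theta z_i+(1-\theta)o_{i+1}$. The three points in this relation share their second coordinate if $i$ is odd, and their first coordinate if $i$ is even.

Let $t=\pm1/2$ and $a_i=1+ty_i$. Suppose that each bottom leaf $T_i^0$ had the value $1+t\,y(o_i)$, where $y(o_i)$ is the second coordinate of $o_i$. By induction every $T_i^j$ would equal $1+t\,y(o_i)$, and $F$ would equal $1$. The same holds for reciprocals and first coordinates when $1/a_i=1+tx_i$.

The bottom leaves have total probability $(1-\theta)^n$. By Proposition 1, some $n=O(h^{-1}\log(1/\varepsilon))$ therefore makes $F$ and $1/F$ lie within $\varepsilon$ of $1$ on these inputs. Fix this $n$.

For $1\le l\le L$ and a word $w$ of length $l-1$, define
$$z^w=(x^w,y^w)=\begin{cases}z_{\tau_l}&\text{if $\tau$ begins with }w,\\ (0,0)&\text{otherwise.}\end{cases}$$
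Every signed sum $\sum_{|w|=l-1}\pm y^w$ satisfies the hypothesis of Lemma 2. Indeed, copies of $F$ below level $l$ receive four equal arguments. Copies at level $l$ return values within $\varepsilon$ of $1$, and higher copies take means of these. The same holds for signed sums of the $x^w$. Averaging over independent signs gives, for every $l$,
$$\sum_{|w|=l-1}e_w\le K\varepsilon,\qquad e_w:=E(x^w-Px^w)^2+E(y^w-Qy^w)^2 .\tag{3}$$

**Step 3: bounded bimartingales.** Stop the process $(E_kPx^w,E_kQy^w)$ when its distance from $E_kz^w$ first exceeds $1$. Call the result $Z_k^w=(X_k^w,Y_k^w)$.

This martingale starts at $0$. Its coordinates are bounded by $4$, since their increments are bounded by $2$. The coordinate $X^w$ moves only at AND-like steps, and $Y^w$ only at OR-like steps. In particular, the product of any $X^v$ with any $Y^w$ is a martingale.

Stopping has probability at most $e_w$, so $E|Z_d^w-z^w|^2\le Ke_w$. Doob's inequality then gives
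$$E\max_k|Z_k^w-E_kz^w|^2\le Ke_w.\tag{4}$$

**Step 4: two potential functions.** Put
$$\psi(x,y)=xy\,\sigma(x,y),\qquad \sigma(x,y)=\frac{|x|-|y|}{\max(|x|,|y|)}\in[-1,1],$$
with $\sigma(0,0)=0$. Writing $m=\min(|x|,|y|)$, put
$$u_0(x,y)=\max(|x|,|y|)\,m^2-m^3/3,\qquad u(x,y)=u_0(x,2y)+u_0(2x,y).$$
On $[-4,4]^2$ we have $0\le u\le Km^2$.

**Lemma 3.** *Let one coordinate of a point make a random step with mean zero. Let $\Psi$ and $\Phi$ be the expected changes of $\psi$ and $u$. Then $\Phi\ge0$, and for every $\lambda>0$,*
$$|\Psi|\le2\lambda^2+\Phi/\lambda .$$

*Proof of Lemma.* Since $u$ is symmetric and $\psi$ is antisymmetric, we may assume that $x$ moves. We may also assume $y\ne0$. As functions of $x$, both $u_0$ and $\psi$ are $C^1$ and piecewise smooth, with
$$\partial_x^2u_0=2(|y|-|x|)_+,\qquad |\partial_x^2\psi|=2\cdot1_{\{|x|<|y|\}}$$
almost everywhere. Thus $\partial_x^2u\ge|y|\,|\partial_x^2\psi|$. So both functions $u\pm|y|\psi$ are convex in $x$, which gives $|\Psi|\le\Phi/|y|$.

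Moreover $|\psi-xy|\le y^2$, and the expected change of $xy$ is zero. This gives $|\Psi|\le2y^2$. Use the first bound if $|y|\ge\lambda$ and the second otherwise. ∎

Put $\eta=1/100$, and take $\varepsilon$ so small that $h\le\eta/4$. Let $S_l$ be the first time at which some word of length $l-1$ has conditional probability at least $1-\eta$ of being a prefix of $\tau$. Call that word $W_l$. Then
$$0=S_1\le S_2\le\dots\le S_{L+1}\le d .$$
It suffices to show that $E[S_{l+1}-S_l]\ge1/(Kh)$ for each $l\le L$.

Fix $l$, and write $Z=(X,Y)=Z^{W_l}$ and $z=(x,y)=z^{W_l}$. From time $S_l$ on, $Z$ is a martingale which moves one coordinate at a time. By (3) and (4),
$$E\max_{k\ge S_l}|Z_k-E_kz|^2\le K\varepsilon.\tag{5}$$

**Step 5: $\psi$ is small at time $S_l$.** I claim that
$$E|\psi(Z_{S_l})|\le K\sqrt\varepsilon.\tag{6}$$
For $l=1$ we have $Z_0=0$. Let $l\ge2$, and consider a word $v=w2$ of length $l-1$.

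The martingale $X^v(1-Y^w)$ starts at $0$. Since $x^v(1-y^w)=0$, its final second moment is at most $K(e_v+e_w)$ by (4). Orthogonality of increments gives
$$E\sum_k(X^v_{k+1}-X^v_k)^2(1-Y_k^w)^2\le K(e_v+e_w).$$
For $k<S_l$, the prefix $v$ has conditional probability below $1-\eta$, so $E_ky^w\le1-\eta+h$. Let $\rho$ be the first time at which $|Y_k^w-E_ky^w|>\eta/4$. For $k<\min(S_l,\rho)$ we have $1-Y_k^w\ge\eta/2$. Also $\Pr(\rho\le d)\le Ke_w$ by (4), and $X^v$ is bounded. Hence
$$E(X^v_{S_l})^2\le K(e_v+e_w).$$

For $v=w4$ use the martingale $X^v(1+Y^w)$. For $v=w1$ and $v=w3$ use $Y^v(1-X^w)$ and $Y^v(1+X^w)$, which bound $Y^v_{S_l}$ instead. Summing over $v$ with (3) yields
$$E\min(|X_{S_l}|,|Y_{S_l}|)^2\le K\varepsilon.$$
Since $|\psi|\le4m$ on $[-4,4]^2$, this proves (6).

**Step 6: $\psi$ is about $h$ at time $S=S_{l+1}$.** We have $X_SY_S=E_S[X_dY_d]$. By (5), therefore,
$$E\psi(Z_S)=E[X_dY_d\,\sigma(Z_S)]\ge E[xy\,\sigma(Z_S)]-K\sqrt\varepsilon .$$
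Consider the event that $\tau$ begins with both $W_l$ and $W_{l+1}$, and that $|Z_S-E_Sz|\le\eta$. For small $\varepsilon$ it has probability at least $1-3\eta$.

On this event $W_{l+1}=W_li$ with $i=\tau_l$, and each coordinate of $Z_S$ is within $3\eta$ of that of $z_i$. If $i$ is odd, then $xy=h$ and $\sigma(Z_S)\ge0.95$. If $i$ is even, then $xy=-h$ and $\sigma(Z_S)\le-0.95$. Outside the event, $xy\,\sigma(Z_S)\ge-h$. Thus
$$E\psi(Z_{S_{l+1}})\ge0.8h-K\sqrt\varepsilon.\tag{7}$$

**Step 7: counting steps.** Choose $K_0$ so large that, by (6) and (7), the expectation of $\psi$ rises by at least $h/2$ between $S_l$ and $S_{l+1}$.

Let $\Phi_k\ge0$ be the conditional expected change of $u(Z)$ at step $k\ge S_l$. Since $\min(|x|,|y|)\le h$, inequality (5) gives
$$E\sum_{k\ge S_l}\Phi_k\le Eu(Z_d)\le K_1h^2$$
for an absolute constant $K_1$. Sum Lemma 3 over $S_l\le k<S_{l+1}$ with $\lambda=4K_1h$:
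$$h/2\le32K_1^2h^2\,E[S_{l+1}-S_l]+h/4 .$$
So $E[S_{l+1}-S_l]\ge1/(128K_1^2h)$. Summing over $l$ gives $d\ge L/(128K_1^2h)$, as required. ∎

### 4.3 Proof of Proposition 3 (Section 3.4)

It suffices to approximate mean trees with leaf values in $\mathcal I_\kappa$. Indeed, for $A,B\in\mathcal I_\kappa$ and $\lambda>0$, the conceptors with odds $\lambda A$ and $\lambda B$ differ in norm by
$$\|(I+\lambda A)^{-1}\lambda(A-B)(I+\lambda B)^{-1}\|\le\frac\kappa4\|A-B\|.\tag{8}$$

Let $f$ be a mean tree with at most $s$ leaves. Regroup its gates so that each has two children. At a gate $v$, call a child of smaller weight $\theta_v\le1/2$ the *exit*, and the other child the *continuation*. Fix $0<h\le1/8$.

**Step 1: blocks.** Partition the gates into blocks, starting at the root.

- If the first gate has $\theta_v\ge h$, it forms a block by itself.
- Otherwise collect gates along continuations. Stop when their $\theta_v$ sum to at least $h$, or when the next node is a leaf or has $\theta_v\ge h$. Such a block is *light*, and its $\theta_v$ sum to less than $2h$.

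Start new blocks at all gates by which a path can leave the current block.

Call a block *full* if its $\theta_v$ sum to at least $h$. In a full block the path takes an exit with probability between $h/2$ and $1/2$. The outcome of the block therefore has entropy at least $(h/2)\log(1/h)$. The entire path has entropy at most $\log s$. By the chain rule, the expected number of full blocks visited is at most $2\log s/(h\log(1/h))$.

A block that is not full is followed, with probability at least $1/2$, by a full block or a leaf. So the expected number of all blocks visited is at most $K\log s/(h\log(1/h))$.

Choose $\pi_0>0$ such that $K\pi_0^\nu\le1/8$ in Proposition 1. By Markov's inequality there is an integer
$$t(h)\le K\frac{\log s}{h\log(1/h)}\tag{9}$$
such that the path visits more than $t(h)$ blocks with probability at most $\pi_0$. Cut the tree after $t(h)$ blocks. For now, treat the subtrees below the cut as leaves. Their values lie in $\mathcal I_\kappa$.

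**Step 2: the algorithm.** Give each remaining gate an independent bit $\omega_v$, equal to $1$ (exit) with probability $\theta_v$. These bits determine the random path. Alice holds the bits at AND gates and Bob holds those at OR gates. They find the path block by block.

If a block belongs to one player, that player announces its outcome. Any other block is light. Let $\alpha\le2h$ be the probability that Alice has an exit bit in it. The players proceed as follows, and stop as soon as the outcome is known.

1. Alice names a gate $J$. If she has an exit in the block, $J$ is her first exit. Otherwise she draws $J$ privately from the law of her first exit, conditioned on there being one.
2. Bob announces his first exit if it precedes $J$, and passes otherwise.
3. Alice says whether $J$ is a true exit.
4. Bob announces his first exit, or that he has none.

The tree of transcripts is a mean tree $g$. Alice's messages are AND gates, Bob's are OR gates, and the weights are the conditional probabilities of the messages. A complete transcript $\Pi$ determines a leaf of the cut tree and receives the value of that leaf. The tree $g$ has depth at most $4t(h)$. It does not depend on $N$ or on the input.

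**Step 3: the error.** Fix leaf values $a$ and a unit vector $\xi$. The minimizer from Proposition 1 for the cut tree has the form
$$X=\xi+\sum_{\text{AND gates $v$ on the path}}(\omega_v-\theta_v)D_v$$
with fixed vectors $D_v$. If $\pi_v$ is the probability of visiting $v$, then
$$\sum_v\pi_v\theta_v(1-\theta_v)|D_v|^2\le E|X|^2\le\kappa^2.\tag{10}$$

Let $X^*$ be the same expression with the sum extended over *all* AND gates, and put $\tilde X=E[X^*\mid\Pi]$. The players' data remain independent given any partial transcript. So Bob's messages do not change the conditional expectation of $X^*$, and $\tilde X$ is an admissible trial field for $g$.

Bits in unvisited blocks keep their prior law. Hence $\tilde X=X+\sum_B\zeta_B$, where $B$ runs over the visited blocks and
$$\zeta_B=\sum_{\text{AND gates $v\in B$ off the path}}\big(E[\omega_v\mid\Pi]-\theta_v\big)D_v .$$
The term $\zeta_B$ vanishes unless both players have gates in $B$ and Bob announces an exit there. That requires Bob to have an exit in $B$, an event which is independent of $J$ and has probability at most $2h$.

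Given only $J$, Alice's bit $\omega_v$ has mean $0$ before $J$, mean $\alpha$ at $J$, and mean $\alpha\theta_v$ after $J$. Once she has denied $J$, all her bits in $B$ are $0$. In both cases,
$$|\zeta_B|\le\alpha|D_J|+\sum_v\theta_v|D_v|,$$
where the sum runs over Alice's gates in $B$. Using $\Pr(J=v)\le\theta_v/\alpha$ and the Cauchy–Schwarz inequality, we get
$$E\big[|\zeta_B|^2\mid B\text{ visited}\big]\le2h\cdot2(\alpha+2h)\sum_v\theta_v|D_v|^2\le16h^2\sum_v\theta_v|D_v|^2 .$$

Now condition on the path. The $\zeta_B$ have mean zero, because bits off the path keep their prior law. They are independent, because different blocks use independent data and the path imposes a separate condition on each block.

Every gate $v$ of a light block $B$ has $\pi_v\ge\frac34\Pr(B\text{ visited})$. With (10) it follows that $E|\tilde X-X|^2\le Kh^2$. Since $X$ and $a$ are functions of the path, the cross term vanishes, and
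$$\xi'g\,\xi\le E[\tilde X'a\tilde X]\le\xi'f\xi+Kh^2 .$$

Apply the same construction to the minimizer $Y$. Bob never reveals anything about his bits off the path, so $\tilde Y=Y$. This gives $g^{-1}\le f^{-1}$. Altogether,
$$f\le g\le f+K_2h^2I,\tag{11}$$
where $K_2$ depends only on $\kappa$. We may assume $K_2\ge64\kappa$.

**Step 4: the subtrees below the cut.** Let $\Delta(h)$ be the least depth at which every mean tree with at most $s$ leaves can be approximated by a mean tree within $2K_2h^2$. For $h>1/8$ a single leaf suffices, so $\Delta(h)=0$.

For $h\le1/8$, take $g$ from Step 2. Replace each subtree below the cut by an approximation of depth $\Delta(2h)$, which has error at most $8K_2h^2$. These subtrees are reached in $g$ with probability at most $\pi_0$. By Proposition 1, the value of $g$ changes by at most $K_2h^2$. With (11) we obtain
$$\Delta(h)\le4t(h)+\Delta(2h).$$

For $h\le1/16$, doubling $h$ multiplies the right side of (9) by at most $2/3$. Summing the geometric series gives $\Delta(h)\le K\log s/(h\log(1/h))$. Now take $h^2=2\varepsilon/(\kappa K_2)$ and apply (8). ∎

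### 4.4 Proof of Proposition 5 (Section 3.5)

In odds coordinates the blend is
$$B(a_1,a_2)=\frac{a_1+a_2+2a_1a_2}{2+a_1+a_2}.$$
Suppose that a Boolean formula is within a small $\varepsilon$ of it. Since $B(1,1)=1$, the mean tree $G$ of this formula satisfies $G=B+O(\varepsilon)$ on $[1/2,2]^2$. Since $B(2,2)=2$, the argument for (2) shows that the constant and negated leaves have total probability $O(\varepsilon)$.

Take the leaf values at the input $(1/2,1)$ and double all of them. This doubles the value of the tree. The doubled values lie in $\mathcal I_4$, and at every unnegated variable they agree with the values at the input $(1,2)$. Proposition 1 gives
$$|G(1,2)-2G(1/2,1)|\le K\varepsilon^\nu .$$
But $B(1,2)-2B(1/2,1)=7/5-10/7=-1/35$. So $\varepsilon$ is bounded below by a positive absolute constant. ∎
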